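# A Fixed Price Against Arbitrary Time-Varying Demand in Unobservable Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an initially empty, unobservable $M_t/G/1$ queue with price and delay sensitive customers, whose potential arrival rate is an arbitrary function of time. We compare a fixed price with a manager who knows this function in advance and may change the price continuously, but does not observe the queue. If valuations have a bounded nondecreasing density on $[0,v]$, the price $v/2$ always earns at least half of that manager's revenue, and even half of the optimal social welfare. The constant $1/2$ is best possible for every service time distribution and delay sensitivity, even for a fixed price chosen with knowledge of the demand. For an arbitrary bounded density on $[0,v]$, we determine the best revenue guarantee within a factor of four.

We also treat several customer classes, each with a bounded nondecreasing density. Demand-independent class prices earn $3/4$ of the optimal revenue in every stationary network with convex waiting costs that vanish at zero load. They earn $1/4$ under time-varying demand when customers enter all their queues on arrival. Both constants are tight.

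*Keywords:* static pricing; dynamic pricing; nonstationary queues; competitive analysis

## 1. Introduction

Many services post one price and then face demand that swings within the hour. When a crowd arrives, the price does nothing to hold it back, and a growing wait does the rationing. A provider who foresaw the crowd could do better. He could raise the price beforehand to keep the queue short, and then charge each customer according to the wait she faces. How much is this foresight and flexibility worth?

Haviv and Randhawa (2014) approach the question through a stationary proxy. An adversary picks a constant arrival rate for an $M/M/1$ queue, and a price chosen without knowing that rate is compared with the best price for it. For uniform valuations, they show that one price secures between 75% and 100% of the optimal revenue, depending on the delay sensitivity. The proxy is suited to demand that changes slowly, and their paper closes by raising temporal effects and networks of resources as directions for further work. When demand changes quickly, congestion carries over from one moment to the next, steady-state formulas no longer apply, and it is not evident that any guarantee survives.

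Our goal is to answer the question without the proxy. We keep their customer model and their maximin criterion, but let the adversary choose an entire arrival rate *path*, with no bound on its height or speed of change. We work with the exact transient waits of the stochastic queue, which starts empty and may have any service time distribution with finite mean. Valuations have a bounded density on $[0,v]$, and arrival times are exogenous. As in their model, neither the customers nor the benchmark observe the queue length.

We obtain the following results.

1. **The exact guarantee is one half** (Theorem 1). If the valuation density is nondecreasing, the price $v/2$ earns at least half of the optimal dynamic revenue on every demand path. No fixed price guarantees more, even if it is chosen after the path is revealed.
2. **Other distributions** (Theorem 2). The same revenue result holds whenever the hazard rate at $r$ is at most $3/(v-r)$. In general, the best guarantee lies between $\alpha/2$ and $2\alpha$, where $\alpha$ is an explicit function of the valuation distribution.
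3. **Networks** (Theorems 3 and 4). With several classes, each having a nondecreasing density, the tight guarantee over stationary networks with convex waiting costs that vanish at zero load is $3/4$. For uniform valuations, the bound of Haviv and Randhawa holds without loss in every stationary network of $M/M/1$ queues. With time-varying demand and queues that are entered on arrival, the tight guarantee is $1/4$.

The main tool is an inequality that compares the waiting costs of any two arrival rate paths (Proposition 2). It lets us obtain a sharp constant without computing a transient distribution.

## 2. Connections to Literature

Guarantees for static prices in stochastic service systems have mostly been derived for known, stationary demand. Besbes et al. (2022) study reusable resources. Bergquist and Elmachtoub (2026) show that one price and an occupancy cutoff attain half of the optimal revenue net of congestion cost in an $M/M/1$ queue. Kim and Randhawa (2018) quantify the value of dynamic pricing in large queues. Their benchmarks react to the state of the system, whereas ours anticipates changes in demand.

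Jalota et al. (2026) prove that the best static toll earns half of the optimal dynamic revenue in Vickrey's bottleneck model with an outside option. Their queue is a fluid, commuters choose when to travel, and desired times are spread uniformly over one rush period. The toll is computed from the demand parameters or their distribution. Neither that model nor ours contains the other.

The closest adversarial results concern deterministic versions of the queue of Naor (1969), in which a controller sees the queue length and each job's value and maximizes welfare. Fiat et al. (2008) obtain the golden ratio as the competitive ratio for equal values, and constant ratios for unequal values. Feldman and Naor (2017) establish a tight randomized ratio of 4 for values of at least one. The comparison of a value with twice the delay, and the use of bursts of increasing values, come from this line of work. Our Theorem 4 is a stochastic, fixed-price counterpart of that ratio. Those analyses follow the realized queue, whereas our customers respond only to its expectation and have private valuations.

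For stationary routing with inelastic demand, Colini-Baldeschi et al. (2018) characterize when demand-independent tolls can be exactly optimal. Our network proofs use the variational inequality method developed for the price of anarchy (Roughgarden 2003, Correa et al. 2008). Proposition 1 uses the perturbation formula for Poisson processes (Last and Penrose 2017, Ch. 19) and the triangular kernel representation behind the criterion of Pólya (1949). Its first part is an instance of known directional convexity properties of queues (Meester and Shanthikumar 1993).

## 3. Framework

### 3.1. Model

Potential customers arrive during $[0,T]$ as a Poisson process with rate $\lambda(t)$. The horizon is arbitrary, and so is $\lambda\ge 0$, subject to $0<\int_0^T\lambda<\infty$. A single server, idle at time 0, serves everyone who joins in order of arrival. Service times are i.i.d. with mean $1/\mu\in(0,\infty)$.

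Valuations are i.i.d. copies of a random variable $V\in[0,v]$ and are independent of everything else. We assume throughout that $V$ has a bounded density $f$, and that its tail $\bar F$ is positive on $[0,v)$. Waiting in the queue costs $h>0$ per unit of time.

Suppose customers join as a Poisson process with integrable rate $\gamma(\cdot)\ge0$. Let $w_\gamma(t)$ be $h$ times the expected workload at time $t$. This is the expected waiting cost of a customer who joins at $t$. Writing $\langle a,b\rangle=\int_0^T a(t)b(t)\,dt$, the expected total waiting cost is
$$C(\gamma)\equiv\langle\gamma,w_\gamma\rangle .$$

Customers respond to the expected wait at their arrival time. A price path $p(t)\ge 0$ therefore induces the joining rate that solves
$$\gamma(t)=\lambda(t)\,\bar F\big(p(t)+w_\gamma(t)\big). \tag{1}$$
This equation has a unique solution (§A.1). A fixed price $p$ earns $R(\lambda,p)\equiv p\int_0^T\gamma$. Let $R^*(\lambda)$ be the supremum of $\int_0^T p(t)\gamma(t)\,dt$ over all price paths. We study
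$$\sup_{p\in[0,v]}\ \inf_{\lambda}\ \frac{R(\lambda,p)}{R^*(\lambda)}, \tag{2}$$
where the infimum is over all horizons and demand paths.

We also use a stronger benchmark. Let $S^*(\lambda)$ be the optimal welfare of a planner who knows $\lambda$ and admits customers on the basis of their arrival times and valuations. Welfare is the expected total valuation served less the expected waiting cost. Customers who join voluntarily have nonnegative expected surplus, so $R^*(\lambda)\le S^*(\lambda)$.

To treat both benchmarks together, define for $y\ge0$
$$\Pi_R(y)\equiv\max_{0\le r\le v}(r-y)\bar F(r),\qquad \Pi_S(y)\equiv\mathbb E(V-y)^+ .$$
Both functions vanish for $y\ge v$. A benchmark policy with joining rate $\delta$ has value $\int_0^T g-C(\delta)$. For revenue, $g(t)=\delta(t)[p(t)+w_\delta(t)]$. For welfare, $g(t)$ is the rate at which valuation is admitted. With $\Pi=\Pi_R$ or $\Pi=\Pi_S$, respectively,
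$$g(t)\le\lambda(t)\Pi(y)+y\,\delta(t)\qquad\text{for every }y\ge0. \tag{3}$$

All proofs appear in the appendix.

### 3.2. Preliminary Analysis

**3.2.1. Properties of the transient wait.** In place of a formula for $w_\gamma$, we use three structural facts.

**Proposition 1.** *Let $\gamma,\delta\ge0$ be integrable.*

1. *$w_{\gamma+\delta}\ge w_\gamma+w_\delta$, and $w_{s\gamma}\ge s\,w_\gamma$ for $s\ge1$.*
2. *Fix $t$. If $\int_\tau^t\delta\ge\int_\tau^t\gamma$ for all $\tau\in[0,t]$, then $w_\delta(t)\ge w_\gamma(t)$.*
3. *$\langle\delta-\gamma,\ w_\delta-w_\gamma\rangle\ge0$.*

Part 2 says that recent arrivals delay a customer more than old ones. Part 3 is the time-varying analogue of the fact that the stationary wait increases with the arrival rate. It holds however often the two paths cross.

**3.2.2. Two limiting cases.** Upper bounds on (2) come from vanishing demand and from a *flash crowd*, in which very many customers arrive in a very short time. Following Haviv and Randhawa, let $Z(p)\equiv p\bar F(p)/\Pi_R(0)$.

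**Lemma 1.** *For every $p\in[0,v]$, we have $\inf_\lambda R(\lambda,p)/R^*(\lambda)\le Z(p)$. Moreover, if $\lambda_n=n^2$ on $[0,1/n]$, then uniformly in $p\in[0,v]$,*
$$\frac{R(\lambda_n,p)}{R^*(\lambda_n)}\le 2\,\frac pv\Big(1-\frac pv\Big)+o(1)\qquad\text{as }n\to\infty.$$

In a flash crowd, a fixed price sells queue positions until the waiting cost reaches $v-p$, and earns about $\mu p(v-p)/h$. A falling price sells each position for what it is worth, and earns about $\mu v^2/(2h)$.

## 4. Performance of Demand-Independent Pricing

### 4.1. Analysis

Lemma 1 shows that (2) never exceeds $1/2$. To match this bound, we must rule out every other way in which foresight might help. The following inequality does so.

**Proposition 2.** *For all integrable $\gamma,\delta\ge0$ and every $K>0$,*
$$\int_0^T\min\{2w_\gamma,K\}\,(\delta-\gamma)^+\ \le\ C(\delta)+K\int_0^T(\gamma-\delta)^+. \tag{4}$$

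Think of $\gamma$ as the joining rate under the fixed price and $\delta$ as that of the benchmark. The benchmark's additional customers are of two kinds. Some merely replace customers it refused earlier, and the last term of (4) accounts for them. The others raise its cumulative lead over the fixed price to a new record. At such a moment, even with all record-setting customers removed, the benchmark has admitted at least as many customers in every recent window. Part 2 of Proposition 1 then makes its wait at least $w_\gamma$. Parts 1 and 3 show that $C(\delta)$ covers this wait twice over.

Proposition 2 reduces a guarantee over all demand paths to an inequality in one variable.

**Proposition 3.** *Let $p\in(0,v)$, $s\ge1$ and $K\ge v$. Suppose that*
$$\Pi(y)\le s\,(K-y)\,\bar F\Big(p+\frac{y}{2s}\Big)\qquad\text{for all }y\in[0,v). \tag{5}$$
*If $\Pi=\Pi_R$, then $R(\lambda,p)\ge \frac{p}{sK}R^*(\lambda)$ for every $\lambda$. If $\Pi=\Pi_S$, the same holds with $S^*$ in place of $R^*$.*

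We first apply this result to concave demand curves.

**Assumption 1.** *The density $f$ is nondecreasing on $[0,v]$, so that $\bar F$ is concave there.*

This covers valuations that are uniform on $[0,v]$, or on any interval $[v_0,v]$ with $v_0>0$. Our main result follows.

**Theorem 1.** *Suppose Assumption 1 holds. For every service time distribution, every $h>0$ and every $p\in[v/2,v)$,*
$$\inf_\lambda\frac{R(\lambda,p)}{R^*(\lambda)}=\inf_\lambda\frac{R(\lambda,p)}{S^*(\lambda)}=2\,\frac pv\Big(1-\frac pv\Big). \tag{6}$$
*The unique optimal demand-independent price is $v/2$, and*
$$\max_p\ \inf_\lambda\frac{R(\lambda,p)}{R^*(\lambda)}=\inf_\lambda\ \sup_p\frac{R(\lambda,p)}{R^*(\lambda)}=\frac12 .$$

The manager needs to know only $v$. By the last display, a perfect demand forecast does not improve his worst case unless he may also vary the price.

### 4.2. Uniform Valuations: An Illustration

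Let valuations be uniform on $[0,v]$ and service times exponential. Put
$$\nu\equiv\frac{h}{\mu v},\qquad z(\nu)\equiv\big(\sqrt{1+\nu}-\sqrt\nu\big)^2 .$$
In this notation, the optimal stationary price of Haviv and Randhawa (2014, §4.1.2) is $(\frac12+\frac z4)v$, and its guarantee is $1-z^2/4$. Substituting that price in (6) gives $\frac12(1-z^2/4)$. Their price thus keeps exactly half of its stationary guarantee when demand varies freely.

**Table 1. Worst-Case Performance for Uniform Valuations**

| $\nu$ | Stationary price divided by $v$ | Its guarantee, stationary demand | Its guarantee, arbitrary demand | Guarantee of $v/2$, arbitrary demand |
|---|---|---|---|---|
| $\to0$ | 0.750 | 75.0% | 37.5% | 50% |
| 0.2 | 0.605 | 95.6% | 47.8% | 50% |
| 1 | 0.543 | 99.3% | 49.6% | 50% |
| $\to\infty$ | 0.500 | 100% | 50% | 50% |

Under stationary demand, the loss from a fixed price disappears as customers become more delay sensitive. Under arbitrary demand it does not. A larger $h$ shortens the queue that forms in a flash crowd, but it reduces both revenues in the same proportion.

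### 4.3. Performance for Other Distributions

Define
$$\alpha\equiv\max_{q\in[0,v]}\min\{q/v,\ Z(q)\}.$$
The two terms are the stationary high-demand and low-demand ratios of Haviv and Randhawa (2014, Lemma 2) at $h=0$.

**Theorem 2.** *Fix any service time distribution and any $h>0$.*

1. *If $f(r)/\bar F(r)\le 3/(v-r)$ for $r\in[0,v)$, then the value of (2) is $1/2$, and the price $v/2$ attains it.*
2. *For every valuation distribution allowed in §3.1, every $q\in(0,v)$ and every $\lambda$,*
$$R(\lambda,q/2)\ge\tfrac12\min\{q/v,\ Z(q)\}\,R^*(\lambda).$$
*The value of (2) lies between $\alpha/2$ and $\min\{2\alpha,1/2\}$.*

Part 1 covers the triangular density $f(r)=2(v-r)/v^2$. More generally, it covers every beta$(a,b)$ distribution with $a\ge1$ and $1\le b\le3$, whose hazard rate is at most $b/(1-r)$. Part 2 gives a simple rule: take a price that performs well in the two stationary extremes, and halve it.

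## 5. Discussion

### 5.1. Networks with Stationary Demand

Consider finitely many queues $e$ and customer classes $k$, with a common delay sensitivity. Class $k$ has potential arrival rate $\lambda_k$ and a valuation tail $\bar F_k$ on $[0,v_k]$ as in §3.1. It also has a list of *options*. Each option is a set of queues, and its cost is the sum of their waiting costs.

The manager posts one price $p_k$ per class. In an equilibrium, class $k$ joins at rate
$$\gamma_k=\lambda_k\bar F_k(p_k+d_k),$$
where $d_k$ is the least cost among its options, and it uses only options of cost $d_k$.

The benchmark knows all arrival rates and also controls routing. It chooses thresholds $r_k$ and routes the flows $\lambda_k\bar F_k(r_k)$, so as to maximize $\sum_k\lambda_kr_k\bar F_k(r_k)$ less the total waiting cost. Its value $R^*$ bounds the revenue of any demand-dependent prices, including prices that differ across options.

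In the stationary case, queue $e$ has waiting cost $c_e(x)\in[0,\infty]$ at load $x$. For example, the options may be routes through a network of $M/M/1$ queues (Kelly 1979), with $c_e(x)=hx/(\mu_e(\mu_e-x))$ for $x<\mu_e$.

**Theorem 3.** *The following hold for every network, every vector of stationary arrival rates and every equilibrium.*

1. *Suppose each class satisfies Assumption 1, and each $c_e$ is convex and nondecreasing with $c_e(0)=0$. Then the prices $p_k=3v_k/4$ earn at least $\frac34R^*$.*
2. *Suppose class $k$ valuations are uniform on $[0,v_k]$ and each queue is $M/M/1$. Let $\nu=\min_{e,k}h/(\mu_ev_k)$ and $z=z(\nu)$. Then the prices $p_k=(\frac12+\frac z4)v_k$ earn at least $(1-z^2/4)R^*$.*

*Neither constant can be increased over the stated family of networks.*

In particular, the 99% guarantee for $\nu\ge1$ does not depend on the topology, on the number of classes, or on how unevenly demand is spread among them.

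### 5.2. Several Classes and Queues with Time-Varying Demand

Now let each $\lambda_k(\cdot)$ be an arbitrary integrable path. Each queue is an initially empty $M_t/G/1$ queue with its own service time distribution. A customer enters all the queues of her option on arrival, and the equilibrium conditions hold at almost every time. The leading example is a set of parallel servers, each eligible to serve some of the classes. The benchmarks $R^*$ and $S^*$ may vary admission and routing over time.

**Theorem 4.** *If each class satisfies Assumption 1, the prices $p_k=v_k/2$ earn at least $S^*/4\ge R^*/4$ for all demand paths and in every equilibrium. Conversely, for each $\epsilon>0$ there is a system with one queue and finitely many classes with uniform valuations in which no demand-independent price vector guarantees $(\frac14+\epsilon)R^*$.*

The drop from $1/2$ to $1/4$ arises because low-value classes can fill the queue cheaply just before a high-value class arrives.

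### 5.3. Social Optimization

Welfare under a posted price is at least the revenue. Under their respective assumptions, Theorems 1 and 4 therefore also guarantee $1/2$ and $1/4$ of the optimal welfare. We do not claim that these constants are optimal when welfare alone is the objective.

## 6. Conclusion

For a broad class of valuations, foresight and continuous repricing can at most double the revenue of a fixed price in an unobservable single-server queue. Flash crowds show that this factor is exact. The proof of the guarantee uses the queue only through Proposition 1, so it applies to any congestion model with those three properties.

Our results do not cover benchmarks that observe the queue, or customers who choose their arrival times. For time-varying demand, they also leave open multiserver queues and queues visited in sequence. Establishing a version of (4) for those systems would be a natural next step.

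## Appendix. Proofs

### A.1. Proof of Proposition 1 and Uniqueness in (1)

*A sensitivity formula.* Let $I_\gamma(t)$ be the server's cumulative idle time up to $t$ under joining rate $\gamma$, and let $B$ be an independent service time. For $\tau\le t$, define
$$\kappa_\gamma(\tau,t)\equiv h\,\mathbb E\big(B-I_\gamma(t)+I_\gamma(\tau)\big)^+\in[0,h/\mu].$$
Put $\varphi=\delta-\gamma$ and $\gamma_\varepsilon=\gamma+\varepsilon\varphi$ for $\varepsilon\in[0,1]$. We claim that
$$w_\delta(t)-w_\gamma(t)=\int_0^1\!\!\int_0^t\varphi(\tau)\,\kappa_{\gamma_\varepsilon}(\tau,t)\,d\tau\,d\varepsilon. \tag{7}$$

The pairs of arrival time and service time form a Poisson process $\eta$ with finite intensity $m_\varepsilon=\gamma_\varepsilon(\tau)d\tau\,\mathbb P(B\in db)$. Let $\psi(\eta)$ be the workload at $t$. Then
$$\mathbb E\psi(\eta)=e^{-\int\gamma_\varepsilon}\sum_{n\ge0}\frac1{n!}\int\psi\,dm_\varepsilon^{\otimes n}.$$
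Because $\psi$ is at most the sum of the service times, this series and its termwise derivative in $\varepsilon$ converge uniformly. Differentiating and using the symmetry of $\psi$ gives
$$\frac{d}{d\varepsilon}\mathbb E\psi(\eta)=\int_0^t\varphi(\tau)\,\mathbb E\big[\psi(\eta\cup\{(\tau,B)\})-\psi(\eta)\big]\,d\tau .$$

An extra job of size $B$ at time $\tau$ raises the workload by $B$. The excess stays constant while the original system is busy. While that system is idle, the excess falls at unit rate until it reaches zero. At time $t$ it therefore equals $(B-I_{\gamma_\varepsilon}(t)+I_{\gamma_\varepsilon}(\tau))^+$. This proves (7).

*Part 1.* Adding jobs cannot increase the idle time in any interval, so $\kappa_\gamma$ is nondecreasing in $\gamma$. By (7),
$$w_{\gamma+\delta}-w_\gamma=\iint\delta\,\kappa_{\gamma+\varepsilon\delta}\ \ge\iint\delta\,\kappa_{\varepsilon\delta}=w_\delta,$$
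$$w_{s\gamma}=\iint s\gamma\,\kappa_{\varepsilon s\gamma}\ \ge\ s\iint\gamma\,\kappa_{\varepsilon\gamma}=s\,w_\gamma .$$

*Parts 2 and 3.* Fix $\varepsilon$ and write $I=I_{\gamma_\varepsilon}$. For $\ell\in\mathbb R$, let
$$J_\ell=\{\tau\in[0,T]:\ell\le I(\tau)\le\ell+B\},\qquad D_\ell(t)=\int_{J_\ell\cap[0,t]}\varphi .$$
Each $J_\ell$ is an interval, possibly empty, because $I$ is nondecreasing. For $\tau\le t$, the set of $\ell$ for which $J_\ell$ contains both $\tau$ and $t$ has length $(B-I(t)+I(\tau))^+$. Hence
$$\int_0^t\varphi(\tau)\,\kappa_{\gamma_\varepsilon}(\tau,t)\,d\tau=h\,\mathbb E\int_{\mathbb R}\mathbf 1\{t\in J_\ell\}\,D_\ell(t)\,d\ell. \tag{8}$$

If $t\in J_\ell$, then $J_\ell\cap[0,t]$ is an interval ending at $t$. The hypothesis of part 2 thus gives $D_\ell(t)\ge0$, and (7) yields part 2.

For part 3, multiply (8) by $\varphi(t)$ and integrate over $t$. Since $D_\ell'=\varphi\mathbf 1_{J_\ell}$ almost everywhere, the result is
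$$\frac h2\,\mathbb E\int_{\mathbb R}D_\ell(T)^2\,d\ell\ \ge\ 0.$$
Fubini's theorem applies because the integrals with $|\varphi|$ in place of $\varphi$ are at most $(h/\mu)\|\varphi\|_1^2$. Integrating over $\varepsilon$ gives part 3.

*Equation (1).* Let $\Psi\gamma$ denote the right side of (1), and put $c=(h/\mu)\sup f$. By (7),
$$|\Psi\delta-\Psi\gamma|(t)\le c\,\lambda(t)\int_0^t|\delta-\gamma|.$$
By induction, $\Psi^n$ has Lipschitz constant at most $(c\int\lambda)^n/n!$ in $L^1$. Some iterate is thus a contraction, and $\Psi$ has a unique fixed point. ∎

### A.2. Proof of Lemma 1

Write $\Gamma(t)=\int_0^t\gamma$. The workload equals the work that has arrived less the work done, so
$$\frac h\mu\Gamma(t)-ht\le w_\gamma(t)\le\frac h\mu\Gamma(t),\qquad C(\gamma)\le\frac{h}{2\mu}\Gamma(T)^2. \tag{9}$$
Also, the joining rate $\delta=\lambda\bar F(r)$ is induced by the price path $r-w_\delta(t)$ whenever that path is nonnegative. It earns $r\int\delta-C(\delta)$.

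First take $\lambda=\epsilon$ on $[0,1]$. The fixed price earns at most $\epsilon p\bar F(p)$. Choosing $r$ to maximize $r\bar F(r)$ gives $R^*\ge\epsilon\Pi_R(0)-O(\epsilon^2)$. Letting $\epsilon\to0$ proves the first claim.

Next take $\lambda_n$. By (9), nobody joins at price $p$ once $\Gamma(t)$ reaches $\mu(v-p)/h+\mu/n$. Therefore
$$R(\lambda_n,p)\le\frac{\mu p(v-p)}h+\frac{\mu v}n .$$
Fix $v'\in(0,v)$. For large $n$, choose $r_n$ with $n\bar F(r_n)=\mu v'/h$. Since $\bar F(v')>0$, we have $r_n\ge v'$ for large $n$. The rate $\delta=\lambda_n\bar F(r_n)$ satisfies $w_\delta\le v'$ by (9), so nonnegative prices induce it. It earns at least
$$\frac{\mu v'^2}{h}-\frac{\mu v'^2}{2h}=\frac{\mu v'^2}{2h}.$$
Letting $v'\uparrow v$ gives $\liminf_n R^*(\lambda_n)\ge\mu v^2/(2h)$, which proves the second claim. ∎

### A.3. Proof of Proposition 2

*Step 1: Nested paths.* Let $\beta,u\ge0$ be integrable. Expanding part 3 of Proposition 1 and dropping $\langle\beta,w_u\rangle\ge0$ gives
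$$\langle u,w_\beta\rangle\le C(\beta)+C(u). \tag{10}$$
By part 1 and then (10),
$$C(\beta+u)\ge\langle\beta+u,\ w_\beta+w_u\rangle\ge C(\beta)+C(u)+\langle u,w_\beta\rangle\ge2\langle u,w_\beta\rangle. \tag{11}$$

*Step 2: Records.* Define
$$\Delta(t)=\int_0^t(\delta-\gamma),\qquad M(t)=\max_{0\le\tau\le t}\Delta(\tau).$$
For $\tau\le t$, we have $0\le M(t)-M(\tau)\le\int_\tau^t(\delta-\gamma)^+$. Hence $M$ is absolutely continuous, and its derivative $u$ satisfies $0\le u\le(\delta-\gamma)^+$ almost everywhere. Moreover, $M$ is locally constant on the open set $\{\Delta<M\}$, so $u=0$ there.

Put $\beta=\delta-u\ge0$. If $\Delta(t)=M(t)$, then for every $\tau\le t$,
$$\int_\tau^t(\beta-\gamma)=[\Delta(t)-M(t)]-[\Delta(\tau)-M(\tau)]=M(\tau)-\Delta(\tau)\ge0.$$
By part 2 of Proposition 1, $w_\beta(t)\ge w_\gamma(t)$ at every such $t$, and hence almost everywhere on $\{u>0\}$. With (11), this gives
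$$2\langle u,w_\gamma\rangle\le2\langle u,w_\beta\rangle\le C(\delta). \tag{12}$$

*Step 3: Replacements.* Since $\int_0^Tu=M(T)\ge\Delta(T)$,
$$\int_0^T\big[(\delta-\gamma)^+-u\big]\le\int_0^T(\gamma-\delta)^+. \tag{13}$$
Split $(\delta-\gamma)^+$ into the nonnegative parts $u$ and $(\delta-\gamma)^+-u$. Bound the minimum in (4) by $2w_\gamma$ on the first part and by $K$ on the second. Then (12) and (13) give (4). ∎

### A.4. Proof of Proposition 3

Let $\gamma$ solve (1) at price $p$. Put $\tilde\gamma=s\gamma$ and $y(t)=\min\{2s\,w_\gamma(t),K\}$. By part 1 of Proposition 1, $y\le\min\{2w_{\tilde\gamma},K\}$.

We claim that $\lambda\,\Pi(y)\le(K-y)\tilde\gamma$. If $y(t)<v$, then $y(t)=2s\,w_\gamma(t)$, and the claim follows from (5) and (1). If $y(t)\ge v$, the left side is zero.

Now take any benchmark policy, with joining rate $\delta$. Where $\delta>\tilde\gamma$, apply (3) at $y(t)$ to obtain
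$$g\le(K-y)\tilde\gamma+y\delta=K\tilde\gamma+y(\delta-\tilde\gamma).$$
Where $\delta\le\tilde\gamma$, apply (3) at $K$ to obtain
$$g\le K\delta=K\tilde\gamma-K(\tilde\gamma-\delta).$$
Integrating, and applying Proposition 2 to the pair $(\tilde\gamma,\delta)$,
$$\int g-C(\delta)\le K\!\int\tilde\gamma+\int y\,(\delta-\tilde\gamma)^+-K\!\int(\tilde\gamma-\delta)^+-C(\delta)\le K\!\int\tilde\gamma .$$
The last expression equals $(sK/p)R(\lambda,p)$. ∎

### A.5. Proof of Theorem 1

Take $K=v$ and $s=v/(2(v-p))\ge1$. Then $p+y/(2s)=v-(v-y)/(2s)$. For $y\in[0,v)$,
$$\Pi_S(y)=\int_y^v\bar F\ \le\ (v-y)\,\bar F\Big(v-\frac{v-y}2\Big)\ \le\ s\,(v-y)\,\bar F\Big(v-\frac{v-y}{2s}\Big).$$
The first inequality is Jensen's. The second uses concavity and $\bar F(v)=0$. Thus (5) holds, and Proposition 3 gives
$$\frac{R(\lambda,p)}{R^*(\lambda)}\ge\frac{R(\lambda,p)}{S^*(\lambda)}\ge\frac p{sv}=2\,\frac pv\Big(1-\frac pv\Big).$$
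Lemma 1 supplies the matching upper bound, which proves (6). That upper bound holds uniformly over $p\in[0,v]$, and it is below $1/2$ unless $p=v/2$. The remaining statements follow. ∎

### A.6. Proof of Theorem 2

*Part 1.* We verify (5) for $\Pi_R$ with $p=v/2$, $s=1$ and $K=v$. Let $m=(v+y)/2$. We must show that $(r-y)\bar F(r)\le(v-y)\bar F(m)$ for all $r\in[0,v]$. This is immediate if $r\le y$ or $r\ge m$.

For $y<r<m$, put $\xi=(v-r)/(v-y)$. Integrating the hazard rate bound from $r$ to $m$ gives $\bar F(r)\le(2\xi)^3\bar F(m)$. Hence
$$(r-y)\bar F(r)\le8\xi^3(1-\xi)(v-y)\bar F(m)\le\tfrac{27}{32}(v-y)\bar F(m).$$
Proposition 3 and Lemma 1 complete the proof.

*Part 2.* Take $p=q/2$, $s=1$ and $K=\max\{v,\ \Pi_R(0)/\bar F(q)\}$. For $y\in[0,v)$, clearly $\Pi_R(y)\le(K-y)\bar F(y)$. Since $r-y\le r(1-y/K)$ for $r\le v$, we also have
$$\Pi_R(y)\le(1-y/K)\,\Pi_R(0)\le(K-y)\bar F(q).$$
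Because $\min\{\bar F(y),\bar F(q)\}\le\bar F((q+y)/2)$, condition (5) holds. The resulting guarantee is $q/(2K)=\frac12\min\{q/v,Z(q)\}$.

For the upper bound, Lemma 1 shows that the guarantee of any price $p$ is at most $1/2$, and also at most $\min\{Z(p),2p/v\}\le2\alpha$. ∎

### A.7. Proof of Theorem 3

Let $x_e$ be the equilibrium loads, and abbreviate $c_e=c_e(x_e)$. These costs are finite, since a queue with positive load lies on an option that some class uses. Consider a benchmark solution with class rates $\delta_k$ and loads $x_e^*$. Each option of class $k$ costs at least $d_k$, with equality for the options used in equilibrium. Hence
$$\sum_ex_ec_e=\sum_k\gamma_kd_k,\qquad\sum_k\delta_kd_k\le\sum_ex_e^*c_e. \tag{14}$$
Apply (3) to class $k$ at $y=\theta d_k$, where $\theta>0$. The benchmark value is then at most
$$\sum_k\lambda_k\Pi_{R,k}(\theta d_k)+\sum_ex_e^*\big[\theta c_e-c_e(x_e^*)\big]. \tag{15}$$

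*Part 1.* Take $\theta=4$. We claim that the term of queue $e$ in (15) is at most $4x_ec_e$. This is clear if $x_e=0$ or $x_e^*\le x_e$. Otherwise, convexity gives $c_e(x_e^*)\ge c_ex_e^*/x_e$, and the claim follows from $4x_e^*-(x_e^*)^2/x_e\le4x_e$. By (14),
$$R^*\le\sum_k\big[\lambda_k\Pi_{R,k}(4d_k)+4d_k\gamma_k\big].$$

Fix a class and drop its index. If $4d\ge v$, then $\gamma=0$ and the bracket vanishes. Otherwise put $L=v-4d$, so that $p+d=v-L/4$. For $r=v-\xi L$ with $\xi\in[0,1]$, monotonicity and concavity give $\bar F(r)\le\max\{1,4\xi\}\bar F(p+d)$. Therefore
$$(r-4d)\bar F(r)\le L(1-\xi)\max\{1,4\xi\}\,\bar F(p+d)\le L\,\bar F(p+d).$$
The bracket is thus at most $(L+4d)\gamma=v\gamma$. So $R^*\le\sum_kv_k\gamma_k$, which is $4/3$ times the revenue.

*Part 2.* Put $\pi=\frac12+\frac z4$ and $\theta=1/(1-\pi)$. We claim that the term of queue $e$ in (15) is at most $\theta^2x_ec_e/4$. This is clear if $x_e=0$.

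If $x_e>0$, some class $k$ uses the queue, so $\theta c_e\le\theta d_k<v_k$. Hence $\nu'\equiv h/(\mu_e\theta c_e)\ge\nu$ and $z'\equiv z(\nu')\le z$. The $M/M/1$ formula gives $x_e=\mu_e/(1+\theta\nu')$. With $\rho=x_e^*/\mu_e<1$, the term of queue $e$ equals
$$\mu_e\theta c_e\Big[\rho-\frac{\nu'\rho^2}{1-\rho}\Big]=\mu_e\theta c_e\Big[1+2\nu'-(1+\nu')(1-\rho)-\frac{\nu'}{1-\rho}\Big]\le\mu_e\theta c_ez',$$
by the inequality of arithmetic and geometric means. Using $\nu'z'=(1-z')^2/4$ and $1/\theta=(2-z)/4$,
$$\mu_e\theta c_ez'=\theta^2x_ec_e\Big(\frac{z'}\theta+\nu'z'\Big)=\theta^2x_ec_e\,\frac{1+z'(z'-z)}4\le\frac{\theta^2x_ec_e}4 .$$
This proves the claim.

For uniform valuations, $\gamma_k=\lambda_k(v_k-\theta d_k)^+/(\theta v_k)$ and $\Pi_{R,k}(y)=((v_k-y)^+)^2/(4v_k)$. Thus $\lambda_k\Pi_{R,k}(\theta d_k)=\frac\theta4(v_k-\theta d_k)\gamma_k$. By (14) and (15), $R^*\le\frac\theta4\sum_kv_k\gamma_k$. The revenue is $\pi\sum_kv_k\gamma_k$, so the ratio is at least $4\pi(1-\pi)=1-z^2/4$.

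*Tightness.* For one $M/M/1$ queue and one uniform class, no demand-independent price guarantees more than $1-z^2/4$ (Haviv and Randhawa 2014, Theorem 1 and §4.1.2). This tends to $3/4$ as $\nu\to0$. ∎

### A.8. Proof of Theorem 4

*The guarantee.* Let $w^e$ and $C_e$ denote the waiting costs of queue $e$. Relations (14) hold at almost every time, with $c_e=w^e_{x_e}(t)$. Applying (3) at $y=2d_k(t)$ bounds the planner's value by
$$\sum_k\int\lambda_k\Pi_{S,k}(2d_k)+\sum_e\big[2\langle x_e^*,w^e_{x_e}\rangle-C_e(x_e^*)\big].$$

Put $u=x_e^*/2$. Part 1 of Proposition 1 gives $C_e(x_e^*)\ge4C_e(u)$, and (10) gives $2\langle x_e^*,w^e_{x_e}\rangle\le4C_e(u)+4C_e(x_e)$. By (14), the second sum is therefore at most
$$4\sum_eC_e(x_e)=4\sum_k\int\gamma_kd_k.$$

Jensen's inequality, as in §A.5, gives $\lambda_k\Pi_{S,k}(2d_k)\le(v_k-2d_k)\gamma_k$. Both sides vanish if $d_k\ge v_k/2$. Since $d_k<v_k/2$ wherever $\gamma_k>0$,
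$$S^*\le\sum_k\int(v_k+2d_k)\gamma_k\le2\sum_kv_k\int\gamma_k .$$
The right side is four times the revenue.

*Tightness.* Take one queue with $h=\mu=1$. Fix $b>1$, and let class $k=1,\dots,N$ have valuations uniform on $[0,v_k]$, where $v_k=b^k$. Suppose prices $p_k\ge0$ guarantee a fraction $\sigma>0$ of $R^*$. Then $p_k<v_k$, since class $k$ may arrive alone. Put
$$a_k=v_k-p_k,\qquad A_k=\max_{j\le k}a_j,\qquad A_0=0.$$

Fix $k$. Let each class $j\le k$ arrive at rate $n^2$ during $[(j-1)/n,\,j/n]$, with no other demand. Let $\Gamma_j$ be the expected number of customers who join by time $j/n$. As in §A.2, (9) gives $\Gamma_j\le A_j+k/n$.

Conversely, suppose $\Gamma_j\le a_j-\epsilon'$ for some fixed $\epsilon'>0$. By (9), the waiting cost is at most $a_j-\epsilon'$ throughout the $j$th interval. Then $\Gamma_j\ge n\epsilon'/v_j$, which is impossible for large $n$. Since $\Gamma_j$ is nondecreasing in $j$, we conclude that $\Gamma_j\to A_j$.

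Whenever $A_j>A_{j-1}$, we have $p_j=v_j-A_j$. The revenue therefore tends to
$$\sum_{j\le k}(v_j-A_j)(A_j-A_{j-1})\ \le\ v_kA_k-(b-1)\sum_{j<k}v_jA_j-\frac{A_k^2}2 .$$
Here we summed by parts and used $A_j(A_j-A_{j-1})\ge(A_j^2-A_{j-1}^2)/2$. By serving only class $k$, the benchmark earns at least $v_k^2/2$ in the limit, as in §A.2. Writing $\xi_j=A_j/v_j\in[0,1]$, we obtain
$$\frac\sigma2\le\xi_k-\frac{\xi_k^2}2-(b-1)\sum_{j<k}b^{-2(k-j)}\xi_j .$$

Sum over $k=1,\dots,N$, using $(b-1)\sum_{i=1}^{N-j}b^{-2i}=(1-b^{-2(N-j)})/(b+1)$. This gives
$$\frac{N\sigma}2\le\sum_{j=1}^N\Big[\frac{b}{b+1}\xi_j-\frac{\xi_j^2}2\Big]+\sum_{j=1}^Nb^{-2(N-j)}\le\frac{Nb^2}{2(b+1)^2}+\frac1{1-b^{-2}} .$$
Taking $b$ close to 1, and then $N$ large, forces $\sigma<\frac14+\epsilon$. ∎

## References

Bergquist J, Elmachtoub AN (2026) Static pricing guarantees for queueing systems. *Stochastic Systems* 16(1):1–21.

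Besbes O, Elmachtoub AN, Sun Y (2022) Static pricing: Universal guarantees for reusable resources. *Oper. Res.* 70(2):1143–1152.

Colini-Baldeschi R, Klimm M, Scarsini M (2018) Demand-independent optimal tolls. *Proc. 45th Internat. Colloquium on Automata, Languages, and Programming.* arXiv:1708.02737.

Correa JR, Schulz AS, Stier-Moses NE (2008) A geometric approach to the price of anarchy in nonatomic congestion games. *Games Econom. Behav.* 64(2):457–469.

Feldman M, Naor J (2017) Non-preemptive buffer management for latency sensitive packets. *J. Scheduling* 20(4):337–353.

Fiat A, Mansour Y, Nadav U (2008) Competitive queue management for latency sensitive packets. *Proc. 19th ACM-SIAM Sympos. on Discrete Algorithms*, 228–237.

Haviv M, Randhawa RS (2014) Pricing in queues without demand information. *Manufacturing Service Oper. Management* 16(3):401–411.

Jalota D, Di X, Elmachtoub AN (2026) Simple vs. optimal congestion pricing. arXiv:2602.21495.

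Kelly FP (1979) *Reversibility and Stochastic Networks* (Wiley, Chichester, UK).

Kim J, Randhawa RS (2018) The value of dynamic pricing in large queueing systems. *Oper. Res.* 66(2):409–425.

Last G, Penrose M (2017) *Lectures on the Poisson Process* (Cambridge University Press, Cambridge, UK).

Meester LE, Shanthikumar JG (1993) Regularity of stochastic processes: A theory based on directional convexity. *Probab. Engrg. Inform. Sci.* 7(3):343–360.

Naor P (1969) The regulation of queue size by levying tolls. *Econometrica* 37(1):15–24.

Pólya G (1949) Remarks on characteristic functions. *Proc. Berkeley Sympos. on Mathematical Statistics and Probability*, 115–123.

Roughgarden T (2003) The price of anarchy is independent of the network topology. *J. Comput. System Sci.* 67(2):341–364.
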